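# Optimal Watermarks for Rewritten Text via Bracketing Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who rewrites a watermarked text keeps some of its words, adds others, and discards their order. We determine how much statistical evidence any unbiased watermark can retain when words are kept and added at random and the detector is model-agnostic. For every language model, with no assumption on the dependence between tokens, the answer is given up to polylogarithmic factors by the bracketing entropy of the set of words in the text. The upper bound covers all keys, decoders and detectors, including context hashing, lookahead and error-correcting codes. It is matched by one random ranking of the vocabulary, an exactly unbiased decoder, and a test that counts distinct green words. The decoder in this general result need not be efficient. For models whose cumulative word probabilities concentrate, we also find the exact leading constant in the sparse regime and show that an efficient decoder attains it. Finally, we show that no unbiased, model-agnostic watermark can improve the detection boundary $2p+q=1$ for random substitutions.

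## 1 Introduction

Providers of large language models now use watermarks to identify the text their models produce (Sander et al., 2026). At step $t$, the model gives a next-token-prediction (NTP) distribution $\boldsymbol P_t$ on a vocabulary $\mathcal W$. A decoder chooses the token $w_t$ with the help of a secret key $\xi$, and a detector later tests whether a submitted text depends on $\xi$. The watermark is *unbiased* if the text has the model's own law once the key is averaged out.

Designs differ in how the key is attached to the text. Kirchenbauer et al. (2023) and Aaronson (2023) hash the preceding tokens, Kuditipudi et al. (2023) use positions, and Christ and Gunn (2024) use error-correcting codes. The simplest design, due to Zhao et al. (2023), favors one fixed list of "green" tokens. It is insensitive to word order, but it is biased.

Xie et al. (2024) removed the bias of the green/red list watermark by maximal coupling. They observed that one green list can serve for the whole text, although their coupling coins still depend on context or position. They also analyzed heavy editing. If a fraction $n^{-p}$ of the tokens survives substitution and the green mass is $1-n^{-q}$, their coins reveal the watermark when $2p+q<1$ and do not when $2p+q>1$. Li et al. (2024) found the same boundary for the Gumbel-max watermark.

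These results fix the watermark and then optimize the test. They leave open whether a better watermark exists, what happens when word order is lost, and which property of a general language model governs the answer. We address all three questions.

We call a distinct token a *word*. Let $S$ and $\tilde S$ be the sets of words in the generated and the submitted text. We consider the following hypotheses.

- $H_0$: the submitted text is independent of $\xi$.
- $H_1^{(\mathrm{rew})}$: given the key and the generated text, each $v\in\mathcal W$ enters $\tilde S$ independently with probability $a+\varepsilon\mathbf 1\{v\in S\}$. The user then orders and repeats these words arbitrarily.

Thus a fraction of about $\varepsilon$ of the original words is reused among about $b=a|\mathcal W|$ words of the user's own. We measure the evidence that a watermark provides by $\log(1/\alpha)$, where $\alpha$ is a significance level at which it can be detected.

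A *bracket of width $N$* specifies, for all but at most $N$ words, whether each one occurs. Let $\mathcal H(N)$ be the logarithm of the number of such brackets needed to cover the typical sets $S$. Section 2 makes this precise.

**Theorem 1.1 (Informal).**

1. For every language model, the largest evidence that an unbiased, model-agnostic watermark retains under $H_1^{(\mathrm{rew})}$ is, up to powers of $\log|\mathcal W|$,
$$\frac{\varepsilon^2}{b}\,\sup_{N\le b/\varepsilon}N\,\mathcal H(N).$$
A test that counts words in fixed green lists attains this value.
2. If the cumulative probability of each word concentrates and $a,\varepsilon\to0$, the optimal evidence is $(1+o(1))\mathcal K$. Here $\mathcal K$ is an explicit function of the probabilities $\mathbb P(v\in S)$, and an efficient decoder attains it.
3. Under random substitutions, no unbiased, model-agnostic watermark is detectable when $2p+q>1$, even if all positions are preserved.

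**Our Contributions.** The main result is the first statement. To our knowledge, it is the first rate for detection after editing that holds for every language model and is optimal over all unbiased, model-agnostic schemes. It shows that any watermark that survives rewriting can be replaced by a green list watermark at polylogarithmic cost. The proof has two parts. A querying argument turns bracketing entropy into an excess of green words. A chaining argument inside an information identity shows that no scheme can do much better. The other two statements rest on a new entropy inequality that limits the benefit of coding across tokens.

## 2 Preliminaries

**Unbiased Watermarking Schemes.** A language model $\mathcal M$ is any probability distribution on nonempty texts over $\mathcal W$, with the prompt held fixed. A *relabeling* of $\mathcal M$ applies one permutation of $\mathcal W$ to all its tokens.

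**Definition 2.1.** A watermark consists of a key distribution, a decoder and a detector.

- The decoder receives the model and $\xi$ and outputs a text. It may use private randomness and unlimited computation. It is *unbiased* if the whole text has the model's law after averaging over $\xi$.
- The detector receives $\xi$ and a text. It has *level* $\alpha$ if it rejects $H_0$ with probability at most $\alpha$ for every fixed text.
- The *type II error on $\mathcal M$* is the largest probability of accepting $H_0$ under $H_1^{(\mathrm{rew})}$, over all relabelings of $\mathcal M$ and all arrangements of $\tilde S$.

The maximum over relabelings expresses that detection is model-agnostic. The key distribution and the detector may be tuned to every feature of $\mathcal M$ except the names of its words.

**Bracketing Entropy.** For $S^-\subseteq S^+\subseteq\mathcal W$, the bracket $\{S:S^-\subseteq S\subseteq S^+\}$ has width $|S^+\setminus S^-|$.

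**Definition 2.2.** For a nonempty family $\mathcal A$ of word sets, let $\mathcal H_{\mathcal A}(N)$ be the logarithm of the least number of brackets of width at most $N$ that cover $\mathcal A$. Put
$$\mathcal L(\mathcal A)=\frac{\varepsilon^2}{b}\sup_{0<N\le b/\varepsilon}N\,\mathcal H_{\mathcal A}(N),\qquad \mathcal L_\beta=\min\{\mathcal L(\mathcal A):\ \mathbb P_{\mathcal M}(S\in\mathcal A)\ge\beta\}.$$
The minimum is over families contained in the support of $S$.

The minimum reflects that a watermark with small type II error must work on the least favorable part of the model's output.

**Notation.** Let $V=|\mathcal W|\ge20$, $\ell=\log(V+1)$ and $J=\lceil\log_2(4V)\rceil$. We write $\mathrm{kl}(x\|z)$ for the divergence between Bernoulli laws, and $\operatorname{Ent}(f)=\mathbb E f\log f-\mathbb Ef\log\mathbb Ef$. For functions on $[0,1]$, expectations use Lebesgue measure. The letters $c,C$ denote positive absolute constants that may change between occurrences.

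## 3 Watermarking Rewritten Text

**Setup.** In Sections 3.1–3.3 we assume
$$0<\varepsilon\le\tfrac12,\qquad a\le\tfrac14,\qquad b=aV\ge1,\qquad \varepsilon|S|\le b\ \text{ for every possible text}.$$
The last condition says that, on average, the user contributes at least as many words as are reused. Both constant and vanishing $\varepsilon$ are allowed. The proofs are in the Appendix.

### 3.1 Decoding

The key consists of independent standard uniform variables $\zeta_v$, one for each word. It defines the nested green lists and their excess counts
$$\mathcal G_u=\{v:\zeta_v\le u\},\qquad X_u(S)=|S\cap\mathcal G_u|-u|S|,\qquad u\in\mathcal U=\{2^{-1},\dots,2^{-J}\}.$$
A decoder free to choose any member of $\mathcal A$ can create an expected absolute excess
$$D_{\mathcal A}(u)=\mathbb E\max_{S\in\mathcal A}|X_u(S)|.$$
The next lemma shows that this quantity can be small only if few brackets cover $\mathcal A$.

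**Lemma 3.1.** For every nonempty family $\mathcal A$ and every $0<u\le1/2$, with $D=D_{\mathcal A}(u)$,
$$\mathcal H_{\mathcal A}(16D/u)\le(16D+1)\,\ell .$$

Always choosing the greenest text would introduce bias, so we use a coupling. For $\lambda>0$, call $(S,\zeta)$ *$\lambda$-good* if
$$\varepsilon|X_u(S)|\ge\sqrt{ub\lambda}+\lambda\quad\text{for some }u\in\mathcal U .$$

> **Algorithm 1: Decoding by Coupling**
>
> **Input:** key $\zeta$, model $\mathcal M$, parameter $\lambda$.
>
> 1. Among couplings of the model's law of $S$ with the law of $(\mathcal G_u)_{u\in\mathcal U}$, take one that maximizes the probability of a $\lambda$-good pair.
> 2. Sample $S$ from its conditional law given the green lists.
> 3. Output a text from $\mathcal M$ conditioned on having word set $S$.

This decoder is exactly unbiased because $S$ has the correct marginal law.

### 3.2 Detection

**Higher Criticism.** We use higher criticism (Donoho and Jin, 2004) with a Bernstein correction. Put $x=\log(2J/\alpha)$ and reject $H_0$ if
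$$|X_u(\tilde S)|\ge\sqrt{2u|\tilde S|x}+x\quad\text{for some }u\in\mathcal U. \tag{1}$$
For a fixed text, $|\tilde S\cap\mathcal G_u|$ is binomial. Bernstein's inequality and a union bound therefore give level $\alpha$. The test uses neither the model nor $a$ and $\varepsilon$.

**Theorem 3.2 (Optimal evidence).** Let $\mathcal M$ be any language model and let $0<\beta\le1/2$.

1. If an unbiased watermark has level $\alpha$ and type II error at most $\beta$ on $\mathcal M$, then
$$\log(1/\alpha)\le C\beta^{-1}\ell^3\,(\mathcal L_{2\beta}+1).$$
2. If $\mathcal L_\beta\ge C\ell\,(\log(1/\alpha)+\ell/\beta)$, then Algorithm 1 with $\lambda=c\mathcal L_\beta/\ell$, together with test (1), has type II error at most $4\beta$ on $\mathcal M$.

Applying the second part with $2\beta$ gives a direct comparison between watermarks.

**Corollary 3.3 (Green lists suffice).** Suppose some unbiased watermark has level $\alpha$ and type II error at most $\beta\le1/8$ on $\mathcal M$, where $\log(1/\alpha)\ge C\ell^5/\beta^2$. Then Algorithm 1 and test (1) have type II error at most $8\beta$ at the level $\alpha'$ given by
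$$\log(1/\alpha')=c\beta\,\ell^{-4}\log(1/\alpha).$$

**Remark 3.4.** Shannon entropy does not determine the answer. Suppose the model makes $k$ independent fair choices, each between two blocks of $g$ words. All blocks are disjoint from one another and from the rest of the text, which is fixed. A bracket of width $kg$ leaves at most $k/2$ choices open, while one bracket of width $2kg$ covers everything. For fixed $\beta$ and large $k$, this gives $\mathcal L_\beta\asymp\varepsilon^2k^2g/b$. The entropy is $k$ bits for every $g$.

### 3.3 The Exact Constant

Let $p_v=\mathbb P_{\mathcal M}(v\in S)$ and define
$$\mu(u)=b+\varepsilon\,\#\{v:p_v\ge u\}\quad(0\le u\le1),\qquad \mathcal K=\operatorname{Ent}(\mu).$$
If each word appeared exactly when $\zeta_v\le p_v$, the key values of the submitted words would have intensity $\mu$. We show that no scheme improves much on this ideal, and that the following decoder can approach it.

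> **Algorithm 2: Residual Race with Empty Context**
>
> Set $R_v=E_v:=-\log(1-\zeta_v)$ for each $v$. For $t=1,\dots,n$:
>
> 1. Let $\tau_t=\min_v R_v/P_{t,v}$, and output the minimizer $w_t$.
> 2. Replace each $R_v$ by $R_v-\tau_tP_{t,v}$.
> 3. Replace $R_{w_t}$ by a fresh $\mathrm{Exp}(1)$ variable.

This is the ResidualRace of Gloaguen et al. (2026), run with no context. Its unbiasedness is known; our contribution is its optimality.

Let $L_v=\sum_{t\le n}\tau_tP_{t,v}$, where the $\tau_t$ are i.i.d. $\mathrm{Exp}(1)$ and independent of a text drawn from $\mathcal M$. Let $\lambda_v=-\log(1-p_v)$, and let $[z]$ be the point of $[V^{-4},9\ell]$ nearest to $z$. We call $\mathcal M$ *$\beta$-stable* if, with probability at least $1-\beta$,
$$\big|\log[L_v]-\log[\lambda_v]\big|\le\ell^{-2}\quad\text{for all }v. \tag{2}$$
This is a law of large numbers for the cumulative probability of each word. It allows dependence between tokens.

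**Histogram Test.** Put $x_k=V^{-3}\exp(k/\ell^2)$, and let $k^*$ be the first index with $x_{k^*}\ge3\ell$. The points $x_0,\dots,x_{k^*}$ divide $[0,\infty)$ into $k^*+2$ cells. For a cell $I$, let $m_I=\int_Ie^{-x}dx$ and $Z_I=\#\{v\in\tilde S:E_v\in I\}$. Reject $H_0$ if
$$\mathrm{LR}:=\sum_IZ_I\log\frac{Z_I}{|\tilde S|\,m_I}\ \ge\ \log(1/\alpha)+(k^*+2)\ell. \tag{3}$$
Under $H_0$, each count vector has probability at most $e^{-\mathrm{LR}}$. There are at most $(V+1)^{k^*+2}$ such vectors, so the test has level $\alpha$.

**Theorem 3.5.**

1. Suppose $a+2\varepsilon<1$. For every model, any unbiased watermark with level $\alpha$ and type II error at most $\beta\le1-\alpha$ satisfies
$$\mathrm{kl}(1-\beta\,\|\,\alpha)\le\frac{\mathcal K+\varepsilon(1+\ell)}{1-a-2\varepsilon}.$$
2. Suppose $\mathcal M$ is $\beta$-stable and $\log(1/\alpha)\le(1-C/\ell)\mathcal K-C\ell^4$. Then Algorithm 2 and test (3) have type II error at most $\beta+V^{-1}+e^{-b}$.

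**Corollary 3.6.** Let $V\to\infty$, $a,\varepsilon\to0$ and $\mathcal K/\ell^5\to\infty$. Suppose the models are $o(1)$-stable, which holds automatically if their tokens are i.i.d. Then the largest evidence attainable by an unbiased watermark with vanishing type II error is $(1+o(1))\mathcal K$.

### 3.4 The Boundary $2p+q=1$

We return to substitutions, which preserve positions. The user keeps each token independently with probability $\varepsilon<1/2$ and otherwise replaces it by a uniform token. Consider all models with $n$ independent tokens in which each $\boldsymbol P_t$ gives probabilities $1-\Delta$ and $\Delta\le1/2$ to two tokens. The pair may change with $t$.

**Proposition 3.7.** If an unbiased watermark has level $\alpha$ and type II error at most $\beta$ under substitution on all these models, then
$$\alpha+\beta\ge1-\sqrt{\frac{n\varepsilon^2\Delta}{1-2\varepsilon}}.$$

For $\varepsilon=n^{-p}$ and $\Delta=n^{-q}$ with $p,q>0$, every such watermark is therefore asymptotically powerless when $2p+q>1$.

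**Remark 3.8.** If the $2n$ candidate tokens are distinct, the same boundary is attained after word order is lost. Take $b=n$ and $4n\le V\le n^{O(1)}$. A bracket of width $n/2$ fixes at least $n/2$ steps, so its probability is at most $e^{-n\Delta/2}$. Hence
$$\mathcal L_\beta\ge\tfrac12\varepsilon^2\big(n\Delta/2-\log(1/\beta)\big).$$
By Theorem 3.2, both errors can be made to vanish when $2p+q<1$.

**Practical Considerations.** The results have four limits.

- Algorithm 1 establishes existence. We do not know how to run it efficiently for a general model.
- The upper bounds for rewriting assume that words are kept and added at random and that phrases do not survive. They do not cover edits that preserve phrases, or detectors with access to the model.
- Unbiasedness concerns one text. Reusing the key creates a persistent preference for certain words, which an attacker may learn.
- The logarithmic factors are large at practical text lengths, and we report no experiments.

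## 4 Conclusions

Under random rewriting, bracketing entropy determines the evidence available from every language model, up to polylogarithmic factors. Counting words in fixed green lists recovers that evidence without biasing the text. For stable models in the sparse regime, the optimum has an exact leading constant and an efficient decoder. It remains open to remove the logarithmic gap for general models, and to determine which of them admit an efficient near-optimal decoder.

## A Appendix

### A.1 Watermarking Schemes and Related Works

Xie et al. (2024), Li et al. (2024), and Bhattacharyya and Bonnerjee (2026) derive detection boundaries for particular decoders. Huang et al. (2023) and He et al. (2026) optimize over schemes, mainly for unedited text. Huang et al. also express a robust version as a linear program. Lattimore (2026) proves that a Gumbel watermark is nearly optimal among model-agnostic schemes for unedited text with i.i.d. NTP distributions. Theorem 3.2 allows arbitrary dependence and heavy editing.

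Golowich and Moitra (2024) also detect from the set of tokens in a text. Their scheme is computationally undetectable over many queries, under assumptions on the entropy rate and the alphabet size. Residual races appear in Gloaguen et al. (2026), Qiu et al. (2026), and Sander et al. (2026).

Several ideas in the proofs are borrowed.

- Identity (7) is the telescoping step of the Gel'fand–Pinsker (1980) converse. Guo et al. (2026) apply that converse to multi-bit watermarks.
- The adaptive stopping of the chain follows Ossiander (1987).
- Lemma 3.1 encodes a set by a short fingerprint, as in Kleitman and Winston (1982), and ties its choices to uniform coins, as in Xie et al. (2024). The quantity $D_{\mathcal A}(u)$ is the expected supremum of a selector process; see Talagrand (2021) for the general theory.
- Huang et al. (2023) used Strassen's theorem to construct a watermark coupling.

### A.2 Information Inequalities

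We use the following standard facts. First, $(\sqrt x-\sqrt z)^2\le\mathrm{kl}(x\|z)$, and
$$(\sqrt x-\sqrt z)^2\le\kappa\quad\Longrightarrow\quad|x-z|\le2\sqrt{z\kappa}+\kappa,\qquad x\le2z+2\kappa. \tag{4}$$
Second, for $f\ge0$,
$$\mathbb E[fg]\le\operatorname{Ent}(f)+\mathbb Ef\,\log\mathbb Ee^g,\qquad \operatorname{Ent}(f)\le\operatorname{Var}(f)/\mathbb Ef. \tag{5}$$
Third, suppose a level-$\alpha$ detector rejects an observation $Y$ with probability at least $r\ge\alpha$. Data processing gives
$$I(\xi;Y)\ge\mathrm{kl}(r\|\alpha)\ge r\log(1/\alpha)-\log2. \tag{6}$$
The outer inequality also holds for $r<\alpha$, since its right side is then negative.

Finally, let $\theta$ and $Y$ be finite-valued sequences of equal length, let $T$ be any random variable, and put $U_i=(T,Y_{<i},\theta_{>i})$. Telescoping the Shannon entropies $H(Y_{\le i},\theta_{>i}\mid T)$ gives
$$H(Y\mid T)-H(\theta\mid T)=\sum_i\big[H(Y_i\mid U_i)-H(\theta_i\mid U_i)\big]. \tag{7}$$

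**Random Relabeling.** For the upper bounds on evidence, let $\mathcal W=\{1,\dots,V\}$ and let $\theta$ be a uniform permutation independent of $\xi$. Give the name $i$ to the model's word $\theta_i$. We continue to write $S$ in the original names. The user lists the submitted words in increasing order, so the detector sees only the indicators $Y_i=\mathbf 1\{i\in\tilde S\}$. Given $(\xi,\theta,S)$, these are independent with means $a+\varepsilon\mathbf 1\{\theta_i\in S\}$. For an unbiased watermark, $S$ has the model's law and is independent of $\theta$.

Let $\pi$ be uniform on $\mathcal W$. Let $\pi_i$ be uniform on $\{\theta_1,\dots,\theta_i\}$, a set determined by $\theta_{>i}$. For a function $T$ of $(\xi,S)$ and a $T$-measurable $\bar y\in(0,1)$, put
$$y_i=\mathbb P(Y_i=1\mid U_i)=a+\varepsilon\,\mathbb P(\theta_i\in S\mid U_i),$$
$$F=\sum_i\mathbb E\,\mathrm{kl}(y_i\|\bar y),\qquad G=\sum_i\mathbb E\,\mathrm{KL}(P_{\theta_i\mid U_i}\|\pi_i).$$
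Since $G=H(\theta)-\sum_iH(\theta_i\mid U_i)$, identity (7) becomes
$$0\le\mathbb E\,\mathrm{KL}\big(P_{Y\mid T}\,\|\,\mathrm{Ber}(\bar y)^{\otimes V}\big)=F-G+I(T;\theta). \tag{8}$$

### A.3 Proofs for the Green List Watermark

#### A.3.1 Proof of Lemma 3.1

Let $S$ be uniform on a nonempty subfamily $\mathcal A'\subseteq\mathcal A$. Let $o_1,\dots,o_V$ be standard uniforms, independent of one another and of $S$. Visit the words in order.

At word $v$, let $\mathcal F_v$ contain $o_{<v}$ and the answers to all earlier queries. Put $r_v=\mathbb P(v\in S\mid\mathcal F_v)$ and $q_v=\min(r_v,1-r_v)$. Guess "absent" if $r_v\le1/2$ and "present" otherwise. Query whether $v\in S$ if $o_vq_v\le u$. Call $v$ a *surprise* if it is queried and the guess is wrong.

The conditional probability of a surprise is $q_v\wedge u$. Hence the expected number of surprises is $d=\mathbb E\sum_v(q_v\wedge u)$. An unqueried word has $q_v>u$, so the expected number of unqueried words is at most $d/u$.

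We claim that $d\le4D$. Construct a green list along the run as follows.

- If the guess is "absent", make $v$ green whenever it is a surprise. Otherwise use an independent coin to bring its conditional probability of being green up to $u$.
- If the guess is "present", make $v$ green independently with probability $u$.

Each word is green with conditional probability $u$ given the earlier run and colors. The green indicators $B_v$ are therefore i.i.d. $\mathrm{Ber}(u)$. When the guess is "absent",
$$\mathbb E[\mathbf 1\{v\in S\}(B_v-u)\mid\mathcal F_v]\ge(q_v\wedge u)-uq_v\ge\tfrac12(q_v\wedge u).$$
When it is "present", this expectation is zero. Since $\mathbb E|\sum_{v\in S}(B_v-u)|\le D$, the words guessed absent contribute at most $2D$ to $d$.

Now exchange the roles of the two guesses in the construction. The conditional expectation is then at most $-\frac12(q_v\wedge u)$ for words guessed present, and zero for the others. These words also contribute at most $2D$, which proves the claim.

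By Markov's inequality, with probability at least $1/2$ there are at most $16D$ surprises and at most $16D/u$ unqueried words. Fix $o_1,\dots,o_V$ so that this holds for at least half of $\mathcal A'$. The set of surprises then determines every query and answer, by induction on $v$. It therefore determines a bracket containing $S$ whose width is the number of unqueried words.

Thus at most $(V+1)^{16D}$ brackets of width at most $16D/u$ cover half of $\mathcal A'$. Start with $\mathcal A'=\mathcal A$ and repeat on the uncovered sets. Since $|\mathcal A|\le2^V$, at most $V+1$ rounds are needed. $\square$

#### A.3.2 Proof of Theorem 3.2, Part 2

The quantity $\mathcal L_\beta$ is invariant under relabeling, so it suffices to treat $\mathcal M$ itself. We choose $c$ in Step 1. We then take $C$ large enough that $\lambda=c\mathcal L_\beta/\ell$ satisfies $\lambda\ge96J/\beta$ and $\lambda\ge32\log(2J/\alpha)$.

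*Step 1: Every likely family allows a large excess.* Let $\mathbb P(S\in\mathcal A)\ge\beta$. Choose $N\le b/\varepsilon$ with $\varepsilon^2N\mathcal H_{\mathcal A}(N)/b\ge\mathcal L_\beta/2$, and put $K=\mathcal H_{\mathcal A}(N)/(4\ell)$. Then $N<V$, $\varepsilon K\ge\mathcal L_\beta/(8\ell)$ and $K\ge1$.

If $K\le N$, choose $u\in\mathcal U$ with $K/(4N)<u\le K/(2N)$. Otherwise choose $u=1/2$. We claim that $D=D_{\mathcal A}(u)\ge K/64$. Suppose not. In the first case $16D/u\le N$, so Lemma 3.1 gives
$$4K\ell=\mathcal H_{\mathcal A}(N)\le(K/4+1)\ell,$$
which is false. In the second case, each bracket from Lemma 3.1 contains at most $2^{K/2}$ sets. Then $4K\ell\le\log|\mathcal A|\le(K/4+1)\ell+K/2$, which is also false.

In both cases $u\le K/(2N)$. For a small enough absolute constant $c$, it follows that
$$\varepsilon D\ge4\max\big(\lambda,\sqrt{ub\lambda}\big). \tag{9}$$

*Step 2: The excess is available for most keys.* Let $Z=\max_{S\in\mathcal A}|X_u(S)|$, with maximizer $S^*$. Resampling one green indicator can decrease $Z$ only if its word lies in $S^*$, and then by at most one. The one-sided Efron–Stein inequality gives
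$$\operatorname{Var}Z\le\mathbb E\big[|S^*\cap\mathcal G_u|+u|S^*|\big]\le D+2ub/\varepsilon .$$
By (9) and Chebyshev's inequality, $\mathbb P(Z<D/2)\le1/\lambda\le\beta$. With probability at least $1-\beta$, some member of $\mathcal A$ therefore forms a $\lambda$-good pair with the key.

*Step 3: Removing the bias.* For every family $\mathcal A$ in the support of $S$,
$$\mathbb P(S\in\mathcal A)\le\mathbb P_\zeta(\text{some }S\in\mathcal A\text{ forms a }\lambda\text{-good pair with }\zeta)+\beta.$$
This follows from Step 2 if the left side is at least $\beta$, and is trivial otherwise. Strassen's theorem (1965) for finite spaces states that these inequalities imply the existence of a coupling under which the pair is $\lambda$-good with probability at least $1-\beta$.

*Step 4: Surviving the rewrite.* By Chebyshev's inequality, with probability at least $1-\beta$ the key satisfies $|X_u(\mathcal W)|\le\sqrt{uVJ/\beta}$ for all $u\in\mathcal U$.

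Condition on a good pair with such a key. Let $u$ witness that the pair is good, and put $\Lambda=\varepsilon|X_u(S)|\ge\sqrt{ub\lambda}+\lambda$. The statistic $X_u(\tilde S)$ has conditional mean $\varepsilon X_u(S)+aX_u(\mathcal W)$, where $a|X_u(\mathcal W)|\le\Lambda/4$. Its conditional variance is at most
$$a|\mathcal G_u|+ub+\varepsilon|S\cap\mathcal G_u|+\varepsilon u|S|\le4ub+2\Lambda\le6\Lambda^2/\lambda .$$
Hence $|X_u(\tilde S)|\ge\Lambda/2$ except with probability $96/\lambda\le\beta$.

The size $|\tilde S|$ has conditional mean and variance at most $2b$. It exceeds $4b$ with probability at most $1/(2b)$. There are at most $(V+1)^{b/\varepsilon}$ possible word sets, so $\mathcal L_\beta\le b\ell$, and hence $1/(2b)\le\beta$.

When $|\tilde S|\le4b$, the threshold in (1) is at most $\frac12\sqrt{ub\lambda}+\lambda/32\le\Lambda/2$. The four exceptional events have total probability at most $4\beta$. $\square$

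### A.4 Undetectability

We use the random relabeling of Section A.2. The next proposition does not assume unbiasedness.

**Proposition A.1.** Suppose $S$ depends arbitrarily on $(\xi,\theta)$ but always belongs to $\mathcal A$. Then
$$I(\xi;Y)\le C\ell^3(\mathcal L(\mathcal A)+1).$$

*Proof of Theorem 3.2, Part 1.* Let $\mathcal A$ attain $\mathcal L_{2\beta}$. Whenever the decoder's word set is outside $\mathcal A$, replace it by a fixed member of $\mathcal A$. The detector still rejects with probability at least $2\beta-\beta=\beta$. Apply (6) and Proposition A.1. $\square$

We need one elementary estimate.

**Lemma A.2.** There is an absolute constant $0<\delta\le1/144$ with the following property. If $y,y'\in[a,7/8]$, $z,z'\in[a,3a]$ and $s:=|y-y'|+|z-z'|\le12a\sqrt\delta$, then
$$\mathrm{kl}(y\|z)\le\tfrac32\,\mathrm{kl}(y'\|z')+Cs^2/a .$$

*Proof.* Let $\psi=\sqrt{\mathrm{kl}}$. On this region $\partial_y^2\mathrm{kl}\le8/a$. Integrating the derivative of $(\partial_y\mathrm{kl})^2$ from $y=z$ gives $(\partial_y\mathrm{kl})^2\le16\,\mathrm{kl}/a$. Thus $|\partial_y\psi|\le2/\sqrt a$.

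Also $|\partial_z\mathrm{kl}|\le4|y-z|/a$, so (4) gives $|\partial_z\psi|\le7/\sqrt a+2\psi/a$. Changing one argument at a time and using Grönwall's inequality,
$$\psi(y,z)\le e^{2s/a}\big(\psi(y',z')+7s/\sqrt a\big).$$
Choose $\delta$ so that $e^{48\sqrt\delta}\le6/5$. Then square, using $(x+t)^2\le\frac54x^2+5t^2$. $\square$

*Proof of Proposition A.1.* We reveal $S$ through successively narrower brackets. At each level, (8) bounds $G$ in terms of $F$. A chaining argument bounds $F$ in terms of the values of $G$ at that level and finer ones. We then solve these inequalities together.

*Step 1: Nested brackets.* Write $\mathcal H=\mathcal H_{\mathcal A}$ and $\mathcal L=\mathcal L(\mathcal A)$. Let $c_0\le\delta$ be a constant to be chosen in Step 5. Until then, constants do not depend on $c_0$. For $0\le k\le J$, put
$$N_k=2^{-k}\min\Big(V,\frac{c_0b}{\varepsilon J}\Big),\qquad n_k=\frac{N_k}V,\qquad h_k=\ell+\sum_{l\le k}\mathcal H(N_l).$$
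At each level $k$, fix an optimal cover of $\mathcal A$ by brackets of width at most $N_k$, and assign each set to a bracket containing it. Intersect the brackets assigned to $S$ at levels $0,\dots,k$. This gives disjoint sets $S_k$ and $O_k$ with
$$S_k\subseteq S\subseteq S_k\cup O_k,\qquad \pi(O_k)\le n_k\le\delta a/\varepsilon .$$
The sets $S_k$ increase with $k$. Since $N_J<1$, we have $S_J=S$ and $O_J=\emptyset$. Put $S_{-1}=\emptyset$.

Let $T_k$ consist of $\xi$, $|S|$ and the brackets at levels up to $k$. Its part other than $\xi$ takes at most $e^{h_k}$ values, so $I(T_k;\theta)\le h_k$. Set $\bar y=a+\varepsilon\pi(S)\in[a,2a]$. Let $F_k,G_k$ be the quantities in (8) for $T=T_k$. Then
$$G_k\le F_k+h_k,\qquad I(\xi;Y)\le F_0+h_0+\ell. \tag{10}$$
For the second inequality, bound $I(T_0;Y)$ using as reference law the uniform mixture of $\mathrm{Ber}(\bar y)^{\otimes V}$ over the at most $V+1$ values of $|S|$.

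*Step 2: Exceptional terms.* For an index $i$, put $\gamma_k=6h_k/i$. Let $\Omega_i$ be the event that
$$\big(\sqrt{\pi_i(A)}-\sqrt{\pi(A)}\big)^2\le\gamma_k$$
for every $k$ and every possible value $A$ of $S_k$, $O_k$ or $S_k\setminus S_{k-1}$. This event is determined by $\theta_{>i}$. For fixed $A$, Hoeffding's (1963) bound for sampling without replacement gives
$$\mathbb P\big(i\,\mathrm{kl}(\pi_i(A)\|\pi(A))>x\big)\le2e^{-x}.$$
There are at most $3e^{h_k}$ sets at level $k$, so $\mathbb P(\Omega_i^c)\le V^{-2}$.

Fix a level $j$ and consider the terms of $F_j$. Since $1/V\le a\le\bar y\le2a\le1/2$,
$$\mathrm{kl}(y_i\|\bar y)\le\ell y_i+4a.$$
The events $\Omega_i^c$ therefore contribute at most $C$ in total.

Next consider the indices with $\gamma_j>\delta a/\varepsilon$. If there are any, they form an initial segment $i\le i_0$ with $ai_0\le6\varepsilon h_j/\delta$. On $\Omega_{i_0}$, (4) gives
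$$\pi_{i_0}(S)\le\pi_{i_0}(S_j)+\pi_{i_0}(O_j)\le4a/\varepsilon+24h_j/i_0.$$
It follows that
$$\sum_{i\le i_0}\mathbb Ey_i=ai_0+\varepsilon i_0\,\mathbb E\pi_{i_0}(S)\le C\varepsilon h_j+V^{-1}.$$
These indices contribute at most $C(\varepsilon\ell h_j+1)$ to $F_j$.

*Step 3: Chaining.* Fix $i$ with $\gamma_j\le\delta a/\varepsilon$. Work on $\Omega_i$, conditionally on $U=(T_j,Y_{<i},\theta_{>i})$. For $k\ge j$, let $\nu_k$ be the law of $\theta_i$ given $(T_k,Y_{<i},\theta_{>i})$, and put
$$g_k=\mathbb E[\mathrm{KL}(\nu_k\|\pi_i)\mid U],\qquad \kappa_k=2(g_k+\gamma_k),\qquad \Sigma=\sum_{k=j}^{J-1}\sqrt{n_k\kappa_{k+1}}.$$
By convexity, $g_k$ is nondecreasing in $k$, and hence so is $\kappa_k$.

Let $A$ be $O_k$ or $S_k\setminus S_{k-1}$. It is $T_k$-measurable, so data processing and the definition of $\Omega_i$ give
$$\big(\sqrt{\nu_k(A)}-\sqrt{\pi(A)}\big)^2\le2\,\mathrm{KL}(\nu_k\|\pi_i)+2\gamma_k.$$
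The function $(\sqrt x-\sqrt z)^2$ is jointly convex. Averaging given $U$ yields
$$\Big(\sqrt{\mathbb P(\theta_i\in A\mid U)}-\sqrt{\mathbb E[\pi(A)\mid U]}\Big)^2\le\kappa_k. \tag{11}$$

Define the remainders
$$R_k=\big|\mathbb P(\theta_i\in S\setminus S_k\mid U)-\mathbb E[\pi(S\setminus S_k)\mid U]\big|.$$
Both $S\setminus S_k$ and $S_{k+1}\setminus S_k$ lie in $O_k$. By (4) and (11),
$$R_k\le2(n_k+\kappa_k),\qquad R_k\le R_{k+1}+2\sqrt{n_k\kappa_{k+1}}+\kappa_{k+1},\qquad R_J=0.$$

Suppose $\kappa_j\le n_j$, and let $l$ be the last level with $\kappa_l\le n_l$. For $j\le k<l$, we have $R_k\le R_{k+1}+3\sqrt{n_k\kappa_{k+1}}$. If $l<J$, then $\kappa_{l+1}>n_l/2$, so $R_l\le4n_l\le6\sqrt{n_l\kappa_{l+1}}$. Therefore
$$\kappa_j\le n_j\quad\Longrightarrow\quad R_j\le6\min(n_j,\Sigma). \tag{12}$$

*Step 4: The contribution of level $j$.* Put $\omega=\sqrt{a\gamma_j/\varepsilon}$. On each of $S_j$ and $O_j$, the measures $\pi_i$ and $\pi$ differ by at most $3\omega$, by (4). We choose a function $f:\mathcal W\to[0,1]$ and a number $a'\in[a,(1+\delta)a]$, and set
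$$y'=a'+\varepsilon\nu_j(f),\qquad z'=a'+\varepsilon\pi_i(f).$$
Since $a'\le1-\varepsilon$, joint convexity and data processing give $\mathrm{kl}(y'\|z')\le\varepsilon g_j$. There are two cases.

- If $\kappa_j\le n_j$, take $f=\mathbf 1_{S_j}$ and $a'=a+\varepsilon\pi(S\setminus S_j)$. The latter is $U$-measurable because $T_j$ contains $|S|$. Then $|y_i-y'|=\varepsilon R_j$ and $|\bar y-z'|\le3\varepsilon\omega$.
- If $\kappa_j>n_j$, take $a'=a$ and $f(v)=\mathbb P(v\in S\mid U,\theta_i=v)$. Define $f$ on null events so that $\mathbf 1_{S_j}\le f\le\mathbf 1_{S_j\cup O_j}$. Then $y'=y_i$ and $|\bar y-z'|\le\varepsilon(\pi(O_j)+6\omega)$. Moreover $\pi(O_j)\le\min(n_j,\Sigma)$. For $j<J$ this follows from $n_j\le\sqrt{n_j\kappa_{j+1}}$, and for $j=J$ from $O_J=\emptyset$.

Using (12) in the first case, both cases give
$$|y_i-y'|+|\bar y-z'|\le6\varepsilon\big(\omega+\min(n_j,\Sigma)\big)\le12a\sqrt\delta.$$
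Also $y_i,y'\in[a,7/8]$ and $\bar y,z'\in[a,3a]$. Lemma A.2 yields
$$\mathrm{kl}(y_i\|\bar y)\le\tfrac32\varepsilon g_j+C\varepsilon\gamma_j+C\varepsilon^2\Sigma^2/a. \tag{13}$$

*Step 5: Solving the inequalities.* Put
$$Q=\frac{\varepsilon^2J}{b}\sum_{k<J}N_k\,(G_{k+1}+\ell h_{k+1}).$$
Take expectations in (13) and sum over $i$. Use $\Sigma^2\le J\sum_kn_k\kappa_{k+1}$, $\sum_i\mathbb Eg_k=G_k$ and $\sum_i\gamma_k\le C\ell h_k$. Adding the terms from Step 2 gives, for every $j$,
$$F_j\le\tfrac32\varepsilon G_j+C(\varepsilon\ell h_j+1+Q).$$
All these quantities are finite. Since $\frac32\varepsilon\le\frac34$, (10) implies
$$F_j\le C(\varepsilon\ell h_j+1+Q),\qquad G_j\le C(\ell h_j+Q). \tag{14}$$
Substitute the second bound into the definition of $Q$. As $\sum_kN_k\le2c_0b/(\varepsilon J)$,
$$Q\le C\frac{\varepsilon^2J\ell}{b}\sum_{k<J}N_kh_{k+1}+Cc_0Q .$$
Choose $c_0$ so that the last term is at most $Q/2$. Exchanging the order of summation gives
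$$\sum_{k<J}N_kh_{k+1}\le2N_0\ell+4\sum_{l\le J}N_l\mathcal H(N_l).$$
Hence $Q\le C\ell^3(\mathcal L+1)$.

Finally, $\varepsilon\mathcal H(N_0)\le J\mathcal L/c_0$. Indeed, either $N_0=V$ and $\mathcal H(N_0)=0$, or $N_0=c_0b/(\varepsilon J)$. Thus (14) gives $F_0\le C\ell^3(\mathcal L+1)$.

To finish we sharpen the second inequality in (10) by applying (8) at the coarser level $T=(\xi,|S|)$. There $I(T;\theta)\le\ell$, and the corresponding $F$ is at most $F_0$ by convexity of $\mathrm{kl}(\cdot\|\bar y)$. The same mixture reference law gives
$$I(\xi;Y)\le F_0+2\ell\le C\ell^3(\mathcal L+1).\qquad\square$$

### A.5 The Exact Constant

#### A.5.1 An Entropy Inequality

**Lemma A.3.** Let $0\le\chi_v\le\rho_v$ be finitely many bounded random variables with $\mathbb E\rho_v=1$ and $\mathbb E\chi_v=p_v$. For constants $a,c_v\ge0$, put
$$y=a+\sum_vc_v\chi_v,\qquad \mu(u)=a+\sum_vc_v\mathbf 1\{u\le p_v\}.$$
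Then, for every $0<\eta<1$,
$$\operatorname{Ent}(y)\le\frac{\operatorname{Ent}(\mu)}{1-\eta}+\frac1\eta\sum_vc_v\operatorname{Ent}(\rho_v).$$

*Proof.* Treat $a$ as one more term with $\chi=\rho=1$, and assume $\mathbb Ey>0$. It suffices to bound $\mathbb E[y\log Z]$ for $Z$ with mean one that is bounded above and away from zero. We can then take $Z=(y/\mathbb Ey+t)/(1+t)$ and let $t\downarrow0$.

For $z>0$, put $\Phi(z)=\mathbb E(Z\vee z)^\eta$. We have $\chi_v\log Z\le\chi_v\log z+\rho_v\log((Z\vee z)/z)$. By (5),
$$\mathbb E[\chi_v\log Z]\le\eta^{-1}\operatorname{Ent}(\rho_v)+\eta^{-1}\log\Phi(z)-(1-p_v)\log z. \tag{15}$$
The function
$$z\mapsto\frac{z^\eta\,\mathbb P(Z\le z)}{\Phi(z)}=\frac{z^\eta\,\mathbb P(Z\le z)}{z^\eta\,\mathbb P(Z\le z)+\mathbb E[Z^\eta;Z>z]}$$
is a distribution function supported between the essential bounds of $Z$. Let $W$ be a nonincreasing function on $[0,1]$ with this distribution.

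The functions $\eta^{-1}\log\Phi(z)$ and $\mathbb E\log(W\vee z)$ both have derivative $\mathbb P(W\le z)/z$ almost everywhere. They agree for large $z$, so they are equal. Taking $z=W(p_v)$ turns the last two terms of (15) into $\int_0^{p_v}\log W$. Summing over $v$,
$$\mathbb E[y\log Z]\le\eta^{-1}\sum_vc_v\operatorname{Ent}(\rho_v)+\int_0^1\mu\log W.$$

Jensen's inequality gives $\Phi(z)\le(\mathbb E(Z\vee z))^\eta$. Hence, almost everywhere,
$$\frac{d}{dz}\mathbb E(W\vee z)^{1-\eta}=\frac{(1-\eta)\mathbb P(Z\le z)}{\Phi(z)}\ge\frac{d}{dz}\big(\mathbb E(Z\vee z)\big)^{1-\eta}.$$
These two functions also agree for large $z$. Integrating down to zero gives $\mathbb EW^{1-\eta}\le1$. By (5), $(1-\eta)\int\mu\log W\le\operatorname{Ent}(\mu)$. $\square$

#### A.5.2 Proof of Theorem 3.5, Part 1

Use (8) with $T=\xi$ and $\bar y=a+\varepsilon\mathbb E|S|/V$. Unbiasedness gives $\mathbb Ey_i=\bar y$. On $(0,a+\varepsilon]$, the second derivative of $\mathrm{kl}(y\|\bar y)$ is at most $(1-a-\varepsilon)^{-1}$ times that of $y\log y$. Therefore
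$$I(\xi;Y)\le\frac{1}{1-a-\varepsilon}\sum_i\operatorname{Ent}(y_i)-G. \tag{16}$$

Condition on $\theta_{>i}$. For each of the $i$ remaining words $v$, put
$$\rho_v=i\,\mathbb P(\theta_i=v\mid U_i),\qquad \chi_v=i\,\mathbb P(\theta_i=v,\ v\in S\mid U_i).$$
Their conditional means are $1$ and $p_v$, because $S$ is independent of $\theta$. Also $y_i=a+(\varepsilon/i)\sum_v\chi_v$. The quantity $i^{-1}\sum_v\operatorname{Ent}(\rho_v)$ averages over $\theta_{>i}$ to the $i$th term $G^{(i)}$ of $G$.

Apply Lemma A.3 conditionally, with $\eta=\varepsilon/(1-a-\varepsilon)$ and
$$\mu_i(u)=a+\varepsilon\,\pi_i\{v:p_v\ge u\}.$$
We have $\mathbb E[y_i\mid\theta_{>i}]=\int\mu_i$. The decomposition $\operatorname{Ent}(f)=\mathbb E\operatorname{Ent}(f\mid\cdot)+\operatorname{Ent}(\mathbb E[f\mid\cdot])$ then gives
$$\operatorname{Ent}(y_i)\le\frac{\operatorname{Ent}_{\theta,u}(\mu_i)}{1-\eta}+(1-a-\varepsilon)G^{(i)}.$$

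For fixed $u$, the variable $\mu_i(u)$ has mean $\mu(u)/V$ and variance at most $(\varepsilon/i)\,\mu(u)/V$. Conditioning on $u$ and using (5),
$$\operatorname{Ent}_{\theta,u}(\mu_i)\le\mathcal K/V+\varepsilon/i .$$
Substitute into (16). The terms $G^{(i)}$ cancel, and $(1-a-\varepsilon)(1-\eta)=1-a-2\varepsilon$. Since $\sum_i1/i\le1+\ell$, the result follows from (6). $\square$

#### A.5.3 Proof of Theorem 3.5, Part 2

We first recall the law of the race. Suppose the residuals are i.i.d. $\mathrm{Exp}(1)$. On the event that $w$ wins, write $R_w=\tau P_{t,w}$ and $R_v=R_v'+\tau P_{t,v}$ for $v\ne w$. The density in the new variables is
$$P_{t,w}\,e^{-\tau}\prod_{v\ne w}e^{-R_v'}.$$
By induction, the text has law $\mathcal M$, and the $\tau_t$ are i.i.d. $\mathrm{Exp}(1)$ and independent of it. Almost surely, $v\in S$ if and only if $E_v\le L_v$.

Write $\hat\mu(x)=\mu(1-e^{-x})=b+\varepsilon\#\{v:\lambda_v\ge x\}$. This function is nonincreasing and takes values in $[1,V]$. For $0\le k<k^*$, let $m_k$ and $Z_k$ be the mass and count of the cell $I_k=(x_k,x_{k+1}]$.

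Realize the rewrite with independent uniforms $o_v$, so that $v\in\tilde S$ when $o_v\le a+\varepsilon\mathbf 1\{v\in S\}$. On event (2), a word with $E_v\in I_k$ satisfies
$$\mathbf 1\{\lambda_v\ge x_{k+2}\}\le\mathbf 1\{v\in S\}\le\mathbf 1\{\lambda_v\ge x_{k-1}\}.$$
Replacing $\mathbf 1\{v\in S\}$ by these two bounds defines counts $Z_k^-$ and $Z_k^+$. They enclose $Z_k$ on event (2). Their means are $m_k\hat\mu(x_{k+2})$ and $m_k\hat\mu(x_{k-1})$.

Fix $r\in\{1,\dots,V\}$. Let $z_k$ be the point of $[\hat\mu(x_{k+2}),\hat\mu(x_{k-1})]$ nearest to $r$, and put $s_k=\log(z_k/r)$. Let $Z_k'=Z_k^-$ if $s_k\ge0$ and $Z_k'=Z_k^+$ otherwise.

Write $d(z\|r)=z\log(z/r)-z+r$. The statistic $\mathrm{LR}$ equals $\sum_Id(Z_I\,\|\,|\tilde S|m_I)$, and $d(z\|r)\ge sz-r(e^s-1)$ for all $s$. On event (2) with $|\tilde S|=r$, therefore,
$$\mathrm{LR}\ge W_r:=\sum_k\big[s_kZ_k'-m_k(z_k-r)\big].$$
Its unconditional mean is $\mathbb EW_r=\sum_km_k\,d(z_k\|r)$.

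Up to a constant, $W_r$ is a sum of independent contributions from the words, each at most $\ell$ in absolute value. The inequality $e^{-s}-1+s\ge s^2/(2+|s|)$ gives
$$\operatorname{Var}W_r\le\sum_km_kz_ks_k^2\le(2+\ell)\,\mathbb EW_r .$$
By Bernstein's inequality, with probability at least $1-V^{-2}$,
$$W_r\ge(1-1/\ell)\,\mathbb EW_r-C\ell^3. \tag{17}$$

It remains to bound $\mathbb EW_r$ from below. Let $x\in I_k$ with $2\le k\le k^*-3$.

- If $\hat\mu(x)>r$, then $r<\hat\mu(x)\le z_{k-2}$.
- If $\hat\mu(x)<r$, then $r>\hat\mu(x)\ge z_{k+2}$.

Charge $d(\hat\mu(x)\|r)$ to the index $k-2$ or $k+2$ accordingly. Each index is charged by at most one cell, since $s_k$ has only one sign. Cells two places apart have masses within a factor $e^{C/\ell}$. The omitted values of $x$ have mass $O(V^{-3})$, and $d(\hat\mu(x)\|r)\le CV\ell$. Hence
$$\mathbb EW_r\ge e^{-C/\ell}\int_0^\infty d(\hat\mu(x)\|r)\,e^{-x}dx-C\ge e^{-C/\ell}\mathcal K-C.$$
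The last step uses that the integral is smallest at $r=\int\mu$, where it equals $\mathcal K$.

Take a union bound over $r$ in (17), and note that $\mathbb P(\tilde S=\emptyset)\le e^{-b}$. Since $(k^*+2)\ell\le C\ell^4$, test (3) rejects with the stated probability. $\square$

#### A.5.4 Proof of Corollary 3.6

Subadditivity of $\operatorname{Ent}$ gives $\mathcal K\le\varepsilon\ell\,\mathbb E|S|\le\ell\min(n,b)$. Thus $b\to\infty$ and $n/\ell^4\to\infty$. For stable models, the two parts of Theorem 3.5 now match to first order.

For i.i.d. tokens with law $(P_v)$, we have $L_v=P_v\sum_t\tau_t$ and $\lambda_v=-n\log(1-P_v)$. By Chebyshev's inequality, $|\log(\sum_t\tau_t/n)|\le\ell^{-2}/2$ with probability $1-O(\ell^4/n)$. If $nP_v\ge9\ell$ or $P_v=0$, then $[nP_v]=[\lambda_v]$. Otherwise
$$1\le\lambda_v/(nP_v)\le(1-9\ell/n)^{-1}\le\exp(\ell^{-2}/2)$$
for large $V$. Clipping does not increase distances on the logarithmic scale, so (2) holds with probability tending to one. $\square$

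### A.6 Proof of Proposition 3.7

Choose the model at random. Let $\theta_t=(\theta_{t,1},\theta_{t,2})$ be independent uniform pairs of distinct tokens, which receive probabilities $1-\Delta$ and $\Delta$. Let $Y$ be the submitted sequence and $U_t=(\xi,Y_{<t},\theta_{>t})$. By (7),
$$I(\xi;Y)\le\sum_t\big[\log V-H(Y_t\mid U_t)-I(U_t;\theta_t)\big].$$
Let $x$ be an independent uniform token. For $r=1,2$, define the following functions of $(U_t,x)$:
$$\rho_r=V\,\mathbb P(\theta_{t,r}=x\mid U_t,x),\qquad \chi_r=V\,\mathbb P(w_t=\theta_{t,r}=x\mid U_t,x).$$
Unbiasedness gives $\mathbb E\chi_1=1-\Delta$ and $\mathbb E\chi_2=\Delta$. Moreover,
$$\log V-H(Y_t\mid U_t)=\operatorname{Ent}(1-\varepsilon+\varepsilon\chi_1+\varepsilon\chi_2),\qquad \operatorname{Ent}(\rho_r)\le I(U_t;\theta_t).$$
Apply Lemma A.3 with $\eta=2\varepsilon$. The comparison function is
$$\mu(u)=1+\varepsilon\mathbf 1\{u\le\Delta\}-\varepsilon\mathbf 1\{u>1-\Delta\},$$
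and $\operatorname{Ent}(\mu)\le2\varepsilon^2\Delta$ by (5). Hence
$$I(\xi;Y)\le\frac{2n\varepsilon^2\Delta}{1-2\varepsilon}.$$
Pinsker's inequality gives $1-\beta-\alpha\le\sqrt{I(\xi;Y)/2}$, which is the claim. $\square$
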